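# Completeness of Conditional Independence Logic for a Single Finitely Presented Group

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Naumov and Nicholls gave a recursively enumerable axiomatization of conditional independence (embedded multivalued dependency) between disjoint finite sets of secrets, complete for the class of all protocols. Finite protocols do not suffice, because the theory is undecidable. We prove completeness with respect to a single finitely presented group. Runs are elements of the group, and the values of a secret are the cosets of a subgroup. These subgroups and all their finite intersections have presentations with three generators and a fixed number of relations. The finite sets of secrets may overlap, so the theorem also covers functional dependency. If the subgroups and their finite intersections are only required to be finitely generated, the group can be a hyperbolic group of integer matrices. If arbitrary subgroups are allowed, one explicit elementary amenable group gives strong completeness over a countable alphabet.

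## 1. INTRODUCTION

This paper asks which structures are needed to refute the false laws of independence. Following [17], we call a piece of information a *secret*, a possible state of the world a *run*, and a set of runs with secrets defined on it a *protocol*. For example, let the runs be the orientation-preserving isometries of the plane. Let secret $a$ be the image of the origin, and let secret $b$ be the angle through which the plane is turned. Any point can be combined with any angle, so $a$ and $b$ are *independent*. If $c$ is the image of a second point, then $a$ and $b$ stop being independent once $c$ is fixed.

In general, $A \parallel_C B$ says that, once the secrets in $C$ are fixed, any possible values of the secrets in $A$ can be combined with any possible values of those in $B$. No probabilities are involved. For disjoint sets this is the *embedded multivalued dependency* of database theory. The statement $B \parallel_A B$ is the functional dependency of $B$ on $A$.

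Parker and Parsaye-Ghomi [19] ruled out a finite system of ordinary inference rules for embedded multivalued dependency, and Herrmann [11] proved its implication problem undecidable. Naumov and Nicholls [17] gave a recursively enumerable (r.e.) axiomatization for disjoint sets and asked for one that allows overlaps. Hannula and Kontinen [10] extended the graph technique of [17] to overlapping sets and obtained a finite system that uses inclusion dependencies and new variables. Hannula [9] carried this over to all embedded dependencies. These completeness theorems are about the class of all protocols, and their countermodels are limits of infinite chains of graphs. Herrmann's theorem implies that finite countermodels do not always exist.

The protocol in our example has additional structure: its runs form a group $G$. Two runs agree on $a$ when they lie in the same left coset of the subgroup $G_a$ of rotations about the origin. They agree on $b$ when they lie in the same coset of the subgroup $G_b$ of translations. The independence of $a$ and $b$ is the factorization $G=G_aG_b$.

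Such *group protocols* have been used before. Birkhoff [4] represented partitions by subgroups in a way that preserves functional dependency, but not independence. Chan and Yeung [5] showed that cosets in finite groups reproduce the entropies of finite-valued random variables, approximately and up to scaling. Gogacz and Toruńczyk [7] used databases made of cosets to bound the sizes of query answers. As far as we know, completeness of the logic of conditional independence has not been established even for the class of all group protocols.

The main result of this paper is that **one finitely presented group is enough**. There is a finitely presented group $U$ such that every unprovable formula fails in a group protocol over $U$ in which all the subgroups, and all their finite intersections, are finitely presented. Every false law thus has a countermodel given by finitely many words in one fixed group. The result holds for arbitrary finite sets of secrets, disjoint or not. More strongly, every r.e. set of independence statements has such a protocol over $U$ in which exactly the statements that follow from it are true. Section 9 gives versions for a group of integer matrices and for an amenable group.

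What is new here is the class of models. The proof system is a variant of the diagrams of [17], and its completeness for arbitrary protocols is essentially the graph characterization in [10, Theorem 14]. We combine countermodels by products, as in [6, 17]. Our permutation protocols are infinite relatives of those in [4, 5]. Finite presentations come from Higman's embedding theorem [12] and from an ascending HNN extension along a self-embedding. The latter device is related to Mather's mapping torus argument [16], and it has been used for groups in [2, 1]. The main work is to carry it out for infinitely many subgroups at once, while preserving their intersections, all factorizations among the intersections, and all failures of factorization.

## 2. SYNTAX AND SEMANTICS

Secret variables $a,b,\dots$ are identified with natural numbers. We write $A,B$ for the union of sets $A$ and $B$.

DEFINITION 1. *An atom is an expression $A\parallel_C B$, where $A$, $B$, and $C$ are finite sets of secret variables, not necessarily disjoint. The set of formulas $\Phi$ is generated from the atoms and $\bot$ by the connective $\to$.*

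DEFINITION 2. *A protocol $\mathcal P$ is a nonempty set of runs together with an equivalence relation $\equiv_a$ on this set for each secret variable $a$.*

We write $r\equiv_A r'$ if $r\equiv_a r'$ for all $a\in A$.

DEFINITION 3. *$\mathcal P\vDash A\parallel_C B$ if for all runs $r_1\equiv_C r_2$ there is a run $r$ with $r_1\equiv_{A,C}r\equiv_{B,C}r_2$. Boolean connectives are interpreted classically.*

LEMMA 1. *If a map from the runs of one protocol onto the runs of another preserves and reflects every relation $\equiv_a$, then the two protocols satisfy the same formulas.*

PROOF. The runs in Definition 3 can be pushed forward or lifted along the map. □

In [17], a run is a function that assigns a value to each variable. Taking the $\equiv_a$-class of a run as the value of $a$, we see from Lemma 1 that the two semantics are equivalent. A protocol with no runs would satisfy the same formulas as a protocol with one run.

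## 3. GROUP NOTATIONS

DEFINITION 4. *A group protocol $\mathcal G$ over a group $G$ is given by a subgroup $G_a\le G$ for each secret variable $a$. Its runs are the elements of $G$, and $g\equiv_a h$ means $g^{-1}h\in G_a$. We put $G_A=\bigcap_{a\in A}G_a$ and $G_\varnothing=G$. The protocol is finitely presented (finitely generated) if $G_A$ is finitely presented (finitely generated) for every finite set $A$.*

LEMMA 2. *$\mathcal G\vDash A\parallel_C B$ if and only if $G_C=G_{A,C}\,G_{B,C}$.*

PROOF. The product is always contained in $G_C$. If the atom holds and $g\in G_C$, apply the atom to the runs $1$ and $g$. This gives $k\in G_{A,C}$ with $k^{-1}g\in G_{B,C}$. Conversely, let $g\equiv_C h$, and write $g^{-1}h=\alpha\beta$ with $\alpha\in G_{A,C}$ and $\beta\in G_{B,C}$. Then $g\equiv_{A,C}g\alpha\equiv_{B,C}h$. □

The main proof uses two classical facts; see also [15, Chapter IV].

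FACT 1 [13]. *Let $\psi$ be an injective endomorphism of a group $K$. Then $K$ embeds in the ascending HNN extension*
$$K*_\psi=\langle K,t\mid tkt^{-1}=\psi(k)\text{ for all }k\in K\rangle.$$
*Every element has the form $t^{-n}kt^m$ with $k\in K$ and $n,m\ge0$. Sending this element to its exponent $m-n$ defines a homomorphism to $\mathbb Z$.*

It is enough to impose the new relations on generators of $K$. If $K$ has $d$ generators and $\ell$ relations, then $K*_\psi$ therefore has a presentation with $d+1$ generators and $\ell+d$ relations.

FACT 2.

1. (Higman, Neumann, and Neumann [13].) *There is a computable sequence $u_0,u_1,\dots$ of words in two letters such that the substitution $g_i\mapsto u_i$ embeds any group $\langle g_0,g_1,\dots\mid\mathcal R\rangle$ in the two-generator group defined by the substituted relators.*
2. (Higman [12].) *Every finitely generated group with an r.e. set of relators embeds in a finitely presented group. There is a finitely presented group that contains a copy of every finitely presented group.*

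We call a group as in the last sentence *universal*. By item 1, there is a universal group with two generators. The two items together give the following statement.

(H) *If $P$ is universal and $G$ has a presentation with generators $g_0,g_1,\dots$ and an r.e. set of relators, then there is an embedding $\iota:G\to P$ such that a word for $\iota(g_i)$ is computable from $i$.*

Computability holds because the embedding of the intermediate two-generator group in $P$ is specified by two fixed words.

## 4. DIAGRAMS

We consider undirected graphs whose edges are labeled by finite sets of secret variables. We write $u\sim_a v$ if there is a path from $u$ to $v$, possibly of length zero, all of whose labels contain $a$. We write $u\sim_A v$ if $u\sim_a v$ for every $a\in A$.

DEFINITION 5. *For a finite set $Q$, the graphs $\Delta\in Diag(Q)$ and their sets of atoms $[\Delta]$ are generated as follows.*

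1. *The basic diagram has two vertices $v^+$ and $v^-$, joined by an edge labeled $Q$. Its set of atoms is empty.*
2. *Let $A\parallel_C B$ be an atom, and let $u\sim_C v$ in $\Delta$. The extension $\Delta'$ of $\Delta$ at $(u,v)$ by this atom has one new vertex, joined to $u$ by an edge labeled $A,C$ and to $v$ by an edge labeled $B,C$. We put $[\Delta']=[\Delta]\cup\{A\parallel_C B\}$.*

This is the construction of [17] without the disjointness requirement.

## 5. AXIOMS

Besides propositional tautologies and Modus Ponens, the system has one axiom scheme.

*Diagram:* $\wedge[\Delta]\to D\parallel_Q E$, provided that $\Delta\in Diag(Q)$ has a vertex $w$ with $v^+\sim_{D,Q}w\sim_{E,Q}v^-$.

Diagrams can be listed effectively and the proviso is decidable, so the set of axioms is r.e. The notation $X\vdash\varphi$ means that $\varphi$ is derivable with the formulas in $X$ as additional premises.

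## 6. EXAMPLES

PROPOSITION 1. *The formulas $\varnothing\parallel_C B$, $\ A\parallel_C B\to B\parallel_C A$, and $A\parallel_C B,D\to A\parallel_C B$ are provable.*

PROOF. For the first, use the basic diagram of $Diag(C)$ with $w=v^-$. For the second, extend it at $(v^-,v^+)$ by $A\parallel_C B$. For the third, extend it at $(v^+,v^-)$ by $A\parallel_C B,D$. In the last two cases $w$ is the new vertex. □

The last two formulas are the Symmetry and Monotonicity axioms of [17]. The first has to be added to the list given there, since each scheme on that list has an atom as a hypothesis. Our proofs do not rely on the completeness theorem of [17].

The next example uses overlapping sets.

PROPOSITION 2. $\vdash A\parallel_C B\wedge D\parallel_A D\wedge D\parallel_B D\to D\parallel_C D$.

PROOF. Extend the basic diagram of $Diag(C)$ at $(v^+,v^-)$ by $A\parallel_C B$, and call the new vertex $w$. Then extend at $(v^+,w)$ by $D\parallel_A D$, and at $(w,v^-)$ by $D\parallel_B D$. The labels of the last four edges contain $D$, so $v^+\sim_{D,C}w\sim_{D,C}v^-$. □

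Restricting the class of groups can create new laws.

PROPOSITION 3. *The formula*
$$a\parallel_c b\ \wedge\ a\parallel_d b\ \wedge\ c\parallel_\varnothing d\ \to\ a\parallel_\varnothing b$$
*holds in all group protocols over abelian groups, but not in all protocols.*

PROOF. By Lemma 2, the hypotheses give $G_c\cup G_d\subseteq G_aG_b$ and $G=G_cG_d$. If $G$ is abelian, then $G_aG_b$ is a subgroup, so $G=G_aG_b$.

For a countermodel, take all assignments with $a,b\in\{0,1\}$ and $c,d\in\{1,2\}$ such that $1\in\{c,d\}$ implies $a=0$, and $2\in\{c,d\}$ implies $b=0$. Fixing either $c$ or $d$ makes one of $a,b$ constant, and all four pairs $(c,d)$ occur. So the hypotheses hold. The values $a=1$ and $b=1$ both occur, but never together. □

## 7. SOUNDNESS

LEMMA 3. *Every instance of the Diagram axiom is true in every protocol.*

PROOF. Suppose that a protocol satisfies $[\Delta]$, and let $r^+\equiv_Q r^-$. Following the construction of $\Delta$, we assign runs to vertices so that the ends of each edge agree on its label. Start by assigning $r^\pm$ to $v^\pm$.

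At every stage, $u\sim_C v$ implies that the runs at $u$ and $v$ agree on $C$. Hence, when the diagram is extended at $(u,v)$ by $A\parallel_C B$, this atom supplies a suitable run for the new vertex. The run $r$ assigned to $w$ satisfies $r^+\equiv_{D,Q}r\equiv_{E,Q}r^-$. □

## 8. COMPLETENESS

THEOREM 1 (COMPLETENESS). *There is a finitely presented group $U$ such that every $\varphi\in\Phi$ with $\nvdash\varphi$ is false in some finitely presented protocol over $U$.*

We derive this from a more precise statement.

THEOREM 2. *Let $P$ be any universal group. There is a finitely presented group $U$ such that, for each r.e. set of atoms $\Sigma$, some group protocol $\mathcal U$ over $U$ has the following properties:*

1. *for every atom $\sigma$, we have $\mathcal U\vDash\sigma$ if and only if $\Sigma\vdash\sigma$;*
2. *for every finite set $A$, the group $U_A$ is isomorphic to an ascending HNN extension of $P$;*
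3. *a finite presentation of $U_A$, with its generators written as words in the generators of $U$, is computable from $A$ and an index for $\Sigma$.*

If $P$ is chosen with two generators and $\ell$ relations, then every $U_A$ has a presentation with three generators and $\ell+2$ relations.

The plan is to build a group protocol that satisfies exactly the atoms provable from $\Sigma$, and that embeds in itself so that the image of each $G_A$ lies in a copy of $P$ inside $G_A$. Adjoining one element that realizes this embedding by conjugation then makes all the groups finitely presented.

### 8.1 Chain Protocol

LEMMA 4. *If $\Sigma$ is any set of atoms and $\Sigma\nvdash D\parallel_Q E$, then some countable protocol satisfies $\Sigma$ but not $D\parallel_Q E$.*

PROOF. Starting with the basic diagram, build a chain $\Delta_0,\Delta_1,\dots$ in $Diag(Q)$ by extensions with atoms of $\Sigma$. A *task* consists of an atom $A\parallel_C B\in\Sigma$ and vertices $u\sim_C v$ of a diagram in the chain. Each stage creates countably many tasks, and a task remains applicable at all later stages. By dovetailing, we can ensure that the extension for every task is eventually made.

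Take the vertices of the union as runs, and let $\equiv_a$ be the relation $\sim_a$ in the union. If $C$ is finite and $u\equiv_C v$, then $u\sim_C v$ in some $\Delta_n$. The protocol therefore satisfies $\Sigma$.

If it satisfied $D\parallel_Q E$, there would be a vertex $w$ with $v^+\equiv_{D,Q}w\equiv_{E,Q}v^-$. The finitely many paths that witness this lie in one $\Delta_n$. Since $[\Delta_n]\subseteq\Sigma$, the Diagram axiom would give $\Sigma\vdash D\parallel_Q E$. □

### 8.2 Protocol Sums

DEFINITION 6. *Let $\mathcal P_i$, $i\in I$, be protocols with distinguished runs $o_i$. The runs of their sum are the families $(r_i)_{i\in I}$ of runs with $r_i=o_i$ for all but finitely many $i$. Each relation $\equiv_a$ is defined coordinatewise.*

For group protocols we always take $o_i=1$. The sum is then a group protocol over the restricted direct product of the groups.

LEMMA 5. *A sum satisfies an atom if and only if every summand does.*

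PROOF. If every summand satisfies the atom, choose the run required by Definition 3 coordinatewise, taking $o_i$ wherever both given runs equal $o_i$. Conversely, complete two runs of $\mathcal P_i$ with the distinguished runs of the other summands, apply the atom in the sum, and take the $i$-th coordinate. □

### 8.3 Permutation Protocols

Permutations are composed from right to left.

LEMMA 6. *Let $\mathcal P$ be a protocol with set of runs $R$, and let $\rho:\Omega\to R$ be surjective. Let some subsets of $\Omega$ be called small, so that singletons and subsets of small sets are small. Suppose that $K$ is a group of permutations of $\Omega$ such that*
$$\{\rho\circ\pi\mid\pi\in K\}=\{m:\Omega\to R\mid m\text{ differs from }\rho\text{ only on a small set}\}.\tag{1}$$
*Then the group protocol $\mathcal K$ with subgroups*
$$K_a=\{\pi\in K\mid\rho(\pi\omega)\equiv_a\rho(\omega)\text{ for all }\omega\in\Omega\}$$
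*satisfies the same formulas as $\mathcal P$.*

PROOF. Each $K_a$ is a subgroup because $\equiv_a$ is an equivalence relation. It suffices to compare atoms.

Suppose that $\mathcal P\vDash A\parallel_C B$, and let $\pi\in K_C$. For each $\omega$ choose a run $m(\omega)$ such that
$$\rho(\pi\omega)\equiv_{A,C}m(\omega)\equiv_{B,C}\rho(\omega),$$
taking $m(\omega)=\rho(\omega)$ whenever $\rho(\pi\omega)=\rho(\omega)$. By (1), the function $m$ differs from $\rho$ only on a small set, and so $m=\rho\circ\beta$ for some $\beta\in K$. The second equivalence says that $\beta\in K_{B,C}$. The first says that $\pi\beta^{-1}\in K_{A,C}$. By Lemma 2, $\mathcal K\vDash A\parallel_C B$.

Conversely, suppose that $\mathcal K\vDash A\parallel_C B$, and let $r_1\equiv_C r_2$. Pick $\omega$ with $\rho(\omega)=r_2$. By (1), there is $\pi\in K$ such that $\rho\circ\pi$ equals $r_1$ at $\omega$ and equals $\rho$ elsewhere. Then $\pi\in K_C$, so $\pi=\alpha\beta$ with $\alpha\in K_{A,C}$ and $\beta\in K_{B,C}$. Hence $r_1\equiv_{A,C}\rho(\beta\omega)\equiv_{B,C}r_2$. □

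Call $\{i\}\times\mathbb N$ the $i$-th *ray* of $\mathbb N\times\mathbb N$. Let $H$ be the group of permutations of $\mathbb N\times\mathbb N$ that fix all but finitely many rays pointwise and, on each ray, agree with a translation $(i,n)\mapsto(i,n+d_i)$ for all large $n$. This is the increasing union of Houghton's groups [14].

LEMMA 7. *Every countable protocol satisfies the same formulas as some group protocol over $H$.*

PROOF. By Lemma 1, we may repeat runs and assume that $R=\mathbb N$. Let $\rho(i,n)=i$, and let small mean finite. We verify (1) for $H$.

If $\pi\in H$, then $\rho\circ\pi$ differs from $\rho$ at finitely many points. Conversely, let $m$ differ from $\rho$ at finitely many points. Each fiber $m^{-1}(i)$ differs from the $i$-th ray by a finite set, and equals it for all but finitely many $i$. List the fiber, starting with its points outside that ray and continuing with its points on the ray in increasing order. Let $\beta$ send the $n$-th point of this list to $(i,n)$. Then $\beta\in H$ and $\rho\circ\beta=m$. Lemma 6 applies. □

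### 8.4 Pure Embeddings

DEFINITION 7. *A morphism $f:\mathcal G\to\mathcal K$ of group protocols is a homomorphism $G\to K$ with $f(G_a)\subseteq K_a$ for all $a$. It is a pure embedding if it is injective and, for all finite sets $A,B$ and all $g\in G$,*
$$f(g)\in K_AK_B\quad\text{implies}\quad g\in G_AG_B.$$

Taking $A=B$ shows that a pure embedding satisfies $f^{-1}(K_A)=G_A$. Two further properties follow directly from the definition. A composite of pure embeddings is a pure embedding. If $f$ and $f'$ are morphisms and $f'\circ f$ is a pure embedding, then so is $f$. In particular, the inclusion of a summand in a sum is a pure embedding, since its composite with the projection is the identity.

The next lemma enlarges all the groups $G_A$ simultaneously without changing the true atoms.

LEMMA 8. *Let $\mathcal G$ be a group protocol, and let $\iota$ embed $G$ in a countable group $P$. Then there are a group protocol $\mathcal S$ satisfying the same atoms as $\mathcal G$, a pure embedding $\lambda:\mathcal G\to\mathcal S$, and, for each finite set $A$, an injective homomorphism $\mu_A:P\to S_A$ such that*
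$$\mu_A(\iota(g))=\lambda(g)\quad\text{for all }g\in G_A.$$

PROOF. Let $\Omega=G\times\mathbb N\times\mathbb N$ and $\rho(h,z,k)=h$. Call $k$ the *level* of the point $(h,z,k)$, and call a set small if its points have bounded levels. Let $S$ be the group of all permutations of $\Omega$ with small support.

One inclusion in (1) is clear. For the other, suppose that $m$ differs from $\rho$ only at levels below $k$. On the countable set of points of level at most $k$, every fiber of $m$ and every fiber of $\rho$ is infinite, because level $k$ contributes infinitely many points to each. Matching the fibers gives a permutation $\beta$ of this set with $\rho\circ\beta=m$. Extend it by the identity. Lemma 6 now provides the protocol $\mathcal S$.

Define
$$\lambda(g)(h,z,0)=(hg^{-1},z,0),$$
and let $\lambda(g)$ fix the other levels. This is an injective morphism. Suppose that $\lambda(g)=\alpha\beta$ with $\alpha\in S_A$ and $\beta\in S_B$. Put $\omega=(g,0,0)$ and $g'=\rho(\beta\omega)$. Then
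$$1=\rho(\alpha\beta\omega)\equiv_A g'\equiv_B\rho(\omega)=g.$$
Hence $g\in G_AG_B$, and $\lambda$ is pure.

Fix $A$. For a left coset $hG_A$, consider the set $O=hG_A\times\mathbb N\times\{0\}$. Through $\lambda$, the group $G_A$ acts freely on $O$, with a countably infinite set of orbits. The same is true of its action $g\cdot(p,n)=(\iota(g)p,n)$ on $P\times\mathbb N$. There is therefore a $G_A$-equivariant bijection between $O$ and $P\times\mathbb N$.

Use this bijection to transfer to $O$ the action of $P$ by left multiplication. Do so for every coset, and let $P$ act trivially outside level $0$. The resulting action $\mu_A$ is faithful, and $\mu_A\circ\iota$ agrees with $\lambda$ on $G_A$. It preserves each set $O$, so $\mu_A(P)\subseteq S_A$. □

### 8.5 Specifications

The protocol $\mathcal S$ is too large for Higman's theorem to apply to it. We will use it only to show that a certain effectively described protocol does not collapse. In Sections 8.5–8.7, fix an r.e. set of atoms $\Sigma$ and a universal group $P$ with a finite presentation.

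DEFINITION 8. *A condition is an expression "$w=1$" or "$w\in a$", where $w$ is a group word in letters $x_0,x_1,\dots$ and $a$ is a secret variable. A specification is an r.e. set of conditions. A solution of a specification in a group protocol $\mathcal K$ is an assignment of elements of $K$ to the letters that makes all its conditions true, where "$w\in a$" means that the value of $w$ lies in $K_a$.*

A group protocol with a given generating sequence is *enumerable* if the set of all conditions true of that sequence is r.e.

LEMMA 9. *For each specification $s$ there are an enumerable group protocol $\mathcal F(s)$ satisfying $\Sigma$ and a solution $\xi$ of $s$ in $\mathcal F(s)$ with the following property. If $\eta$ is a solution of $s$ in a group protocol $\mathcal K$ satisfying $\Sigma$, then $\eta=f\circ\xi$ for some morphism $f:\mathcal F(s)\to\mathcal K$. The true conditions of $\mathcal F(s)$ can be enumerated uniformly in an index for $s$.*

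PROOF. Let $Y_0=\{x_0,x_1,\dots\}$. Obtain $Y_{n+1}$ from $Y_n$ by adding a formal letter $y_{\sigma,w}$ for every atom $\sigma$ and every reduced word $w$ over $Y_n$. The union $Y$ of these sets can be listed effectively. Let $F$ be the free group on $Y$. Let $N$ be the normal closure in $F$ of the words $w$ such that "$w=1$" belongs to $s$.

Let $(L_a)$ be the least family of subgroups of $F$ such that:

1. $N\subseteq L_a$ for every $a$;
2. $w\in L_a$ whenever "$w\in a$" belongs to $s$;
3. if $\sigma=A\parallel_C B$ belongs to $\Sigma$ and $w\in L_c$ for all $c\in C$, then $y_{\sigma,w}\in L_a$ for all $a\in A\cup C$, and $y_{\sigma,w}^{-1}w\in L_b$ for all $b\in B\cup C$.

These requirements and the subgroup laws form an r.e. set of rules, each with finitely many premises. Thus $N$ and the relation $w\in L_a$ are r.e., uniformly in $s$.

Let $\mathcal F(s)$ be the protocol over $F/N$ with subgroups $L_a/N$, and put $\xi(x_i)=x_iN$. Then $\xi$ solves $s$. By item 3 and Lemma 2, the protocol satisfies $\Sigma$.

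Given $\eta$, define a homomorphism $f:F\to K$ on the letters of $Y_n$ by induction on $n$. Put $f(x_i)=\eta(x_i)$. If $\sigma=A\parallel_C B$ belongs to $\Sigma$ and $f(w)\in K_C$, choose a factorization $f(w)=\alpha\beta$ with $\alpha\in K_{A,C}$ and $\beta\in K_{B,C}$, and put $f(y_{\sigma,w})=\alpha$. In all other cases put $f(y_{\sigma,w})=1$.

The kernel of $f$ contains $N$, and the subgroups $f^{-1}(K_a)$ satisfy items 1–3. By minimality, $L_a\subseteq f^{-1}(K_a)$. So $f$ induces the required morphism. □

### 8.6 Self-Embedding

Let $s_0,s_1,\dots$ be a standard enumeration of all specifications. From now on, $\mathcal G$ denotes the sum of the protocols $\mathcal F(s_e)$, $e\in\mathbb N$.

LEMMA 10. *The protocol $\mathcal G$ is enumerable. An atom $\sigma$ is true in $\mathcal G$ if and only if $\Sigma\vdash\sigma$.*

PROOF. List the generators of all summands effectively as $g_0,g_1,\dots$. A condition on a word is true in $\mathcal G$ exactly when it is true of the projections of the word to the finitely many summands that the word mentions. Enumerability follows from the uniformity in Lemma 9.

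By Lemma 5, $\mathcal G$ satisfies $\Sigma$. By soundness, it satisfies every atom provable from $\Sigma$.

Suppose that $\Sigma\nvdash D\parallel_Q E$. Lemmas 4, 7, and 2 give a group protocol $\mathcal K$ satisfying $\Sigma$ and an element $k\in K_Q$ outside $K_{D,Q}K_{E,Q}$. Let $s$ consist of the conditions "$x_0\in q$" for $q\in Q$. It has a solution in $\mathcal K$ that sends $x_0$ to $k$. By Lemma 9, some morphism sends $\xi(x_0)$ to $k$. Hence $\xi(x_0)$ has no factorization of the required kind either. The atom fails in $\mathcal F(s)$, and by Lemma 5 it fails in $\mathcal G$. □

By (H), we can fix a computable embedding $\iota:G\to P$.

LEMMA 11. *There are a pure embedding $\theta:\mathcal G\to\mathcal G$ and, for each finite set $A$, an injective homomorphism $j_A:P\to G_A$ such that*
$$\theta(g)=j_A(\iota(g))\quad\text{for all }g\in G_A.\tag{2}$$
*For each generator $p$ of $P$, a word for $j_A(p)$ is computable from $A$.*

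PROOF. Take a letter for each generator $g_i$ of $G$, and a letter $p^A$ for each generator $p$ of $P$ and each finite set $A$. Rename these letters effectively as $x_0,x_1,\dots$. For a word $u$ in the generators of $P$, let $u^A$ be its copy in the letters $p^A$. Consider the following conditions:

1. all conditions on the letters $g_i$ that are true in $\mathcal G$;
2. "$u^A=1$", for every $A$ and every defining relator $u$ of $P$;
3. "$p^A\in a$", for every $A$, every $a\in A$, and every generator $p$;
4. "$w^{-1}\iota(w)^A=1$", for every $A$ and every word $w$ in the letters $g_i$ that represents an element of $G_A$.

This set is r.e., since $\mathcal G$ is enumerable, the sets $A$ are finite, and $\iota$ is computable. It is therefore $s_e$ for some $e$. There is no circularity: $\mathcal G$ was defined from all specifications, and we have now singled out one of them.

A solution of $s_e$ in a protocol $\mathcal K$ amounts to a morphism $h:\mathcal G\to\mathcal K$ together with homomorphisms $h_A:P\to K_A$ such that $h_A\circ\iota=h$ on $G_A$. Let $(h,(h_A))$ be the solution $\xi$ in $\mathcal F(s_e)$. Lemma 8 gives a second solution $(\lambda,(\mu_A))$, in a protocol $\mathcal S$ that satisfies $\Sigma$. By Lemma 9, there is a morphism $f$ with
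$$f\circ h=\lambda\qquad\text{and}\qquad f\circ h_A=\mu_A.$$
It follows that $h$ is a pure embedding and that each $h_A$ is injective.

Define $\theta$ and $j_A$ by composing $h$ and $h_A$ with the inclusion of the summand $\mathcal F(s_e)$ in $\mathcal G$. The element $j_A(p)$ is the generator of that summand named by $p^A$, so it is computable from $A$. □

### 8.7 Finite Presentations

Let $U=G*_\theta$, and let $\mathcal U$ be the group protocol over $U$ with subgroups $U_a=\langle G_a,t\rangle$.

LEMMA 12. *For every finite set $A$,*
$$U_A=\langle G_A,t\rangle=\{t^{-n}gt^m\mid g\in G_A,\ n,m\ge0\}.$$

PROOF. The second equality follows from $\theta(G_A)\subseteq G_A$ and the identities $tg=\theta(g)t$ and $gt^{-1}=t^{-1}\theta(g)$.

We next show that $G\cap U_a=G_a$. Suppose that $g\in G$ equals $t^{-n}g't^m$ with $g'\in G_a$. Comparing exponents gives $n=m$, and so $\theta^n(g)=g'$. Since $\theta^n$ is pure, $g\in G_a$.

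Now write an element of $U_A$ as $t^{-n}gt^m$ with $g\in G$. Every $U_a$ contains $t$, so $g\in G\cap U_a=G_a$ for all $a\in A$. Thus $U_A\subseteq\langle G_A,t\rangle$. The opposite inclusion is clear. □

LEMMA 13. *The protocols $\mathcal U$ and $\mathcal G$ satisfy the same atoms.*

PROOF. Suppose that $G_C=G_{A,C}G_{B,C}$. By Lemma 12, every element of $U_C$ has the form $(t^{-n}\alpha)(\beta t^m)$ with $\alpha\in G_{A,C}$ and $\beta\in G_{B,C}$. Hence $U_C=U_{A,C}U_{B,C}$.

Conversely, suppose that $U_C=U_{A,C}U_{B,C}$, and let $g\in G_C$. Write $g=\alpha\beta$ with $\alpha\in U_{A,C}$ and $\beta\in U_{B,C}$. If $\alpha$ has exponent $k$, replace $\alpha$ by $\alpha t^{-k}$ and $\beta$ by $t^k\beta$. Both factors now have exponent zero. By Lemma 12, for all large $n$ we have $t^n\alpha t^{-n}\in G_{A,C}$ and $t^n\beta t^{-n}\in G_{B,C}$. Thus $\theta^n(g)\in G_{A,C}G_{B,C}$. Since $\theta^n$ is pure, $g\in G_{A,C}G_{B,C}$. Lemma 2 completes the proof. □

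LEMMA 14. *For every finite set $A$, the group $U_A$ is isomorphic to $P*_{\psi_A}$, where $\psi_A=\iota\circ j_A$. Its finite presentation, and words for its generators in a fixed finite generating set of $U$, are computable from $A$.*

PROOF. The endomorphism $\psi_A$ is injective. Since $j_A(P)\subseteq G_A$, equation (2) gives
$$t\,j_A(p)\,t^{-1}=\theta(j_A(p))=j_A(\psi_A(p))\quad\text{for all }p\in P.$$
So $p\mapsto j_A(p)$ and $t\mapsto t$ define a homomorphism $P*_{\psi_A}\to U_A$.

By (2), each $g\in G_A$ equals $t^{-1}j_A(\iota(g))t$. The homomorphism is therefore onto, by Lemma 12. If it sends $t^{-n}pt^m$ to $1$, then $n=m$ and $j_A(p)=1$, so $p=1$. Hence it is an isomorphism.

For a generator $p$, a word for $\psi_A(p)$ is computable from $A$, by Lemma 11 and the choice of $\iota$. This gives the presentation. The case $A=\varnothing$ presents $U$ on $t$ and the elements $j_\varnothing(p)$. Finally, equation (2) for the empty set gives
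$$j_A(p)=t^{-1}j_\varnothing(\psi_A(p))\,t,$$
which expresses the generators of $U_A$ in those of $U$. □

### 8.8 Completeness: final steps

PROOF OF THEOREM 2. Lemmas 10, 13, and 14 give the desired protocol for one set $\Sigma$, over a group that depends on $\Sigma$. It remains to treat all sets at once.

Let $\Sigma_0,\Sigma_1,\dots$ be a standard enumeration of the r.e. sets of atoms. Using a computable pairing function, let $\sigma^e$ be the result of replacing each variable $a$ in the atom $\sigma$ by $\langle e,a\rangle$. The set
$$\Sigma^*=\{\sigma^e\mid e\in\mathbb N,\ \sigma\in\Sigma_e\}$$
is r.e. We claim that $\Sigma^*\vdash\sigma^e$ if and only if $\Sigma_e\vdash\sigma$.

A derivation of $\sigma$ from $\Sigma_e$ can be renamed into a derivation of $\sigma^e$ from $\Sigma^*$. If $\Sigma_e\nvdash\sigma$, take the protocol of Lemma 4, rename each $a$ as $\langle e,a\rangle$, and let all runs agree on every other variable. This protocol satisfies $\Sigma^*$ but not $\sigma^e$. By soundness, $\Sigma^*\nvdash\sigma^e$.

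Apply Sections 8.5–8.7 to $\Sigma^*$, obtaining a group $U$ with its subgroups. For $\Sigma=\Sigma_e$, assign to each variable $a$ the subgroup $U_{\langle e,a\rangle}$. Property 1 follows from the claim and Lemmas 10 and 13. Properties 2 and 3 follow from Lemma 14. □

PROOF OF THEOREM 1. Take $U$ from Theorem 2, and suppose that $\nvdash\varphi$. Extend $\{\neg\varphi\}$ to a maximal consistent set $X$. Let $\Sigma$ be the finite set of atoms that occur in $\varphi$ and belong to $X$.

An atom occurring in $\varphi$ is provable from $\Sigma$ exactly when it belongs to $X$. The finitely presented protocol that Theorem 2 provides for $\Sigma$ therefore gives the atoms of $\varphi$ the same truth values as $X$ does. So $\varphi$ is false in this protocol. □

## 9. OTHER CLASSES OF GROUPS

The next theorem uses the version of the Rips construction [20] due to Haglund and Wise [8]: *every finitely presented group is isomorphic to $\Gamma/N$, where $\Gamma$ is a torsion-free word-hyperbolic subgroup of $SL_n(\mathbb Z)$ for some $n$, and $N$ is a normal subgroup that is finitely generated as a group.*

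THEOREM 3. *There are a number $n$ and a torsion-free word-hyperbolic group $\Gamma\le SL_n(\mathbb Z)$ such that a formula is provable if and only if it is true in every finitely generated protocol over $\Gamma$.*

PROOF. Write the group of Theorem 1 as $U=\Gamma/N$. Given a finitely presented protocol over $U$, let $\Gamma_a$ be the preimage of $U_a$. By Lemma 1, the two protocols satisfy the same formulas. Each $\Gamma_A$ is finitely generated, because both $N$ and $\Gamma_A/N=U_A$ are. Apply Theorem 1 and soundness. □

Every unprovable formula is thus refuted by a protocol specified by finitely many integer matrices of one fixed size.

If finite generation is dropped, the explicit group $H$ of Section 8.3 suffices, even for infinite sets of formulas. The translation numbers $(d_i)$ define a homomorphism from $H$ to an abelian group, and its kernel consists of permutations with finite support. So $H$ has a locally finite normal subgroup with abelian quotient. In particular, it is elementary amenable.

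THEOREM 4. *Every consistent set $X\subseteq\Phi$ is satisfied by a group protocol over $H$.*

PROOF. We may assume that $X$ is maximal consistent. Let $\Sigma$ be its set of atoms. For each atom $\sigma\notin\Sigma$, Lemma 4 gives a countable protocol that satisfies $\Sigma$ but not $\sigma$. The sum of these protocols, with any distinguished runs, is countable. By Lemma 5, its true atoms are exactly those in $\Sigma$, so it satisfies $X$. Apply Lemma 7. □

Proposition 3 shows that abelian groups cannot take the place of $H$. Undecidability places a different limit on Theorems 1 and 3.

PROPOSITION 4. *The system is not complete for finite protocols, nor for finitely generated protocols over free groups.*

PROOF. A formula mentions finitely many variables, so we may assume that all other secrets are constant. The protocols of either class can then be listed effectively, and truth of an atom in a listed protocol is decidable. For finite protocols this is clear. For free groups it follows from Lemma 2 and Benois's theorem [3] that the rational subsets of a free group of finite rank form an effective Boolean algebra with decidable equality.

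Completeness for either class would thus make the set of unprovable formulas r.e. Provability, and hence validity, would then be decidable. This contradicts Herrmann's theorem [11] that implication between embedded multivalued dependencies is undecidable. □

## 10. CONCLUSION

The propositional laws of conditional independence between finite sets of secrets are exactly the laws of factorization that hold in the finitely presented protocols over one group. Requiring a protocol to be symmetric and finitely presented therefore adds no new laws. The finite descriptions give no decision procedure: by Theorem 2 and [11], truth of atoms in these protocols is undecidable in general.

Theorem 2 allows any universal group $P$. A recent preprint [18] constructs one of type $F_\infty$, that is, with a classifying space that has finitely many cells in each dimension. This property passes to ascending HNN extensions. Granting that result, all the groups $U_A$ can be taken to be of type $F_\infty$. Nothing else in this paper depends on [18].

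We do not know whether the system is complete for solvable groups, or whether the group in Theorem 1 can be amenable. We also leave open whether, for formulas with disjoint sets only, the subgroups in Theorem 1 can be chosen to have a decidable membership problem.
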